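# On the Memory and Generalization of Triplet Learning with Many Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

Triplet learning is used for face recognition and person re-identification because its model does not grow with the number $K$ of categories. Its known $n^{-1/2}$ guarantees assume that examples of the same category can be paired at no cost. This paper determines that cost. Suppose that $n$ labelled examples in $\mathbb R^d$ arrive in random order and that the learner has $M$ bits of memory, enough to hold a metric. Up to logarithmic factors, the minimax excess triplet hinge risk is $N^{-1/2}$ whenever $N\ge d$, where
$$N=\min\Big\{n,\ \frac{n^2}{K},\ \frac{nM}{Kd}\Big\}.$$
If all labels are known in advance and $q$ passes are allowed, the last term becomes $n\sqrt{qM/(Kd)}$. The lower bounds hold for every algorithm, and stochastic gradient descent (SGD) with a bank of anchors attains them. Thus the rate $n^{-1/2}$ requires $\Omega(Kd)$ bits in one pass, which is the size of the classification layer that triplet learning was designed to remove. The same $N$ gives the optimal error for learning the Mahalanobis metric of Gaussian categories.

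## 1 Introduction

A recognition model can be trained on single examples or on tuples. A pointwise classifier keeps one weight vector per category, so it has $Kd$ parameters for $K$ categories and $d$ features. Triplet learning (Schroff, Kalenichenko, and Philbin 2015) fits a single metric, under which an anchor should be closer to a positive example from its own category than to a negative example from another. The size of this model is independent of $K$. That is the usual argument for triplet losses when $K$ is extremely large, and it motivates the analysis of Chen et al. (2023).

Using algorithmic stability, Chen et al. (2023) obtained excess risk bounds of order $n^{-1/2}\log n$ for SGD and regularized risk minimization with convex triplet losses. The number $K$ does not appear, because their data come sorted into a positive pool and a negative pool. With many categories, this sorting is a real task: two random examples share a category with probability only $1/K$. Practical systems therefore index the dataset by category (Hermans, Beyer, and Leibe 2017), keep a large bank of past examples (Wang et al. 2020), or store one example of every category (Li et al. 2018). It is natural to ask whether compression, sketching or some other method can avoid this expense, so that triplet learning really escapes the linear dependence on $K$.

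We show that no method which reads the data sequentially can do so, and we find the rate at which data can replace memory. The contributions are as follows.

- *The optimal tradeoff for triplet metric learning.* An online learner with $M$ bits reaches excess hinge risk $\epsilon\lesssim d^{-1/2}$ with
$$n\approx\frac1{\epsilon^2}+\frac{\sqrt K}{\epsilon}+\frac{Kd}{M\epsilon^2}$$
examples, and no learner does better, up to logarithmic factors. Advance knowledge of the labels and $q$ passes replace $Kd/M$ by $\sqrt{Kd/(qM)}$.
- *An information bound for streams with recurring categories.* We bound the Fisher information that a learner can retain about within-category correlations. The bound remains sharp for $n\gg K$, when the learner can keep refining its summary of each category. It also determines the memory needed to estimate a pooled within-category covariance.

## 2 Related Work

**Triplet and pairwise learning.** The stability analyses of Lei, Ledent, and Kloft (2020) and Chen et al. (2023) allow access to the whole sample. So do the bounds of Hieu and Ledent (2025, 2026) for tuples formed from a labelled pool with many classes. For online pairwise learning, Kar et al. (2013) analyzed finite buffers, and Yang et al. (2021) showed that one stored example suffices for the rate $n^{-1/2}$. Their risks average over independent examples, so same-category pairs have weight $1/K$. Every term of the triplet risk contains such a pair.

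**Memory and communication lower bounds.** Raz (2016) proved a strong memory–sample tradeoff for learning parities. Brown, Bun, and Smith (2022) proved memory lower bounds for natural classification tasks with many subpopulations. These concern constant accuracy and weaken as the stream grows. Tradeoffs driven by repeated symbols appear in collision estimation (Crouch et al. 2016) and uniformity testing (Diakonikolas et al. 2019). Dagan and Shamir (2018) studied correlations between coordinates of a single example. Hadar et al. (2019) determined the two-party communication cost of estimating a correlation, and Rahmani, Yassaee, and Aref (2024) treated covariance matrices. In those two-party problems the correlated halves are held separately. In our stream they are interleaved, and each category returns many times. To our knowledge, no memory lower bound for triplet learning was previously available.

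## 3 Preliminaries

This section defines the learning problem and the two types of learners. Notation is collected in *Supplementary Material A*.

### 3.1 Triplet learning

Let $P=(P_1,\dots,P_K)$ be unknown distributions on the unit ball of $\mathbb R^d$. The training examples $(x_t,y_t)$, $t\in[n]$, are independent, with $y_t$ uniform on $[K]$ and $x_t\sim P_{y_t}$. A test triplet is drawn by choosing distinct categories $c,c'$ uniformly, and then $x,x^+\sim P_c$ and $x^-\sim P_{c'}$ independently. With $h_W(x,x')=(x-x')^\top W(x-x')$, the risk is
$$R(W)=\mathbb E\,\phi\big(h_W(x,x^+)-h_W(x,x^-)\big).\tag{1}$$
Here $\phi$ is convex and 1-Lipschitz. The parameter lies in a known compact convex set $\mathcal W$ of positive semidefinite matrices with Frobenius norm at most one. The excess risk of $W$ is $R(W)-\min_{\mathcal W}R$.

### 3.2 Memory-bounded learners

**Definition 1** (Online learner). The learner has a state $s_t\in\{0,1\}^M$, starting from a fixed $s_0$. The state $s_t$ is an arbitrary measurable function of $(t,s_{t-1},x_t,y_1,\dots,y_t)$.

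**Definition 2** (Label-aware learner). The learner scans $x_1,\dots,x_n$ in this order $q$ times, with a state in $\{0,1\}^M$. Each update may depend on the time, the current state, the current example and the whole label sequence $y$.

In both cases the output is a function of the final state $s$ and of $y$. Computation is unrestricted, and a read-only random seed is free. Our online algorithm does not use the free access to past labels.

Put $q=1$ for online learners, and define
$$\begin{array}{lll}
\text{online:}&\kappa=\min\{1,\,M/(Kd)\},&L=\lceil\log(e/\kappa)\rceil,\\[2pt]
\text{label-aware:}&\kappa=\min\{1,\,\sqrt{qM/(Kd)}\},&L=1.
\end{array}$$
The effective sample size and its slightly enlarged version are
$$N=\min\{n\kappa,\ n^2/K\},\qquad \bar N=NL+d.$$
Throughout, we assume
$$n\ge4,\qquad d=2p\ \text{is even},\qquad \log(nK)\le d\le\min\{n,K\},\qquad M\ge C_0d^2\log n,\tag{2}$$
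where $C_0$ is a large universal constant. The last condition lets the learner store a metric. Since $\kappa L\le2$, we have $\bar N\le3n$.

## 4 Main Results

We first bound the information that a learner can retain. We then derive excess risk lower bounds, match them by SGD, and treat Gaussian categories. All proofs are in *Supplementary Material B*. The lower bounds use one local property of the loss.

**Definition 3.** The function $\phi$ is *$\lambda$-regular* if $\phi'(0)$ exists, is nonzero, and $|\phi(v)-\phi(0)-\phi'(0)v|\le\lambda v^2$ on some interval $[-v_0,v_0]$ with $v_0>0$.

### 4.1 Information bounds for memory-bounded learners

**Lemma 1.** *Let $X,Y$ be independent $k\times p$ standard Gaussian matrices, and let $V$ be a random variable.*

*(a) $\mathbb E\|\mathbb E[X|V]\|^2\le2I(X;V)$.*

*(b) If $X$ and $Y$ are conditionally independent given $V$, then every fixed $D\in\mathbb R^{k\times k}$ satisfies*
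$$\mathbb E\big\|\mathbb E[X|V]^\top DY\big\|^2\le2p\,\|D\|_{\rm op}^2\,\big(I(X;V)+I(Y;V)\big).$$

Part (a) is standard; compare Barnes, Han, and Özgür (2020). Part (b) is a Fisher-information counterpart of the interactive data processing inequality of Hadar et al. (2019). We give a short direct proof, by a variance comparison in the spirit of Vidick (2012).

Now let $\alpha$ be a $K\times p$ standard Gaussian matrix with rows $\alpha_c$, and let $Z$ be side information. Independently of $(\alpha,Z)$, draw the labels and independent vectors $\xi_t,\eta_t\sim\mathcal N(0,I_p)$. Put
$$a_t=\alpha_{y_t}+\xi_t,\qquad S=\sum_{t=1}^n\eta_t(\alpha_{y_t}-\xi_t)^\top.$$
The matrix $S$ acts as a score for moving correlation from the within-category covariance to the between-category covariance.

**Theorem 1.** *Let a deterministic learner of either type read the examples $(a_t,\eta_t)$, with free access to $Z$. Put $J=\mathbb E\|\mathbb E[S\,|\,s,y,Z]\|^2$. There is a universal constant $C_1\ge1$ such that:*

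*(a) if $Z$ is independent of $\alpha$, then $J\le C_1p^2NL$;*

*(b) if $I(\alpha;Z)\le M$, then $J\le C_1p^2(NL+K)$.*

**Remark 1.** An online learner can hold about $M/K$ bits on the category that arrives next. This alone does not prove the theorem, since those bits may summarize $n/K$ earlier examples. We cut the stream into blocks and split the score into pairs within a block and a residual. The residual involves a Gaussian vector that is independent of everything observed in the block. Lemma 1(b) then controls it through the states at the ends of the block, however long the history is.

### 4.2 Lower bounds for all algorithms

For $U\in\mathbb R^{p\times p}$, write $U^\sharp=\begin{pmatrix}0&U^\top\\U&0\end{pmatrix}$.

In the *Gaussian identity model* of probabilistic linear discriminant analysis (Ioffe 2006), the category means $\mu_c$ are drawn independently from $\mathcal N(0,\Sigma_b)$. Category $c$ then has distribution $\mathcal N(\mu_c,\Sigma_w)$. We use the following prior on this model. Set
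$$\delta=\frac1{200\sqrt{C_1}},\qquad\sigma=\frac{\delta}{\sqrt{\bar N}}.$$
Let $\Gamma\in\mathbb R^{p\times p}$ have independent $\mathcal N(0,\sigma^2)$ entries. Let $\Theta$ be its Euclidean projection onto the unit ball of the operator norm, and put
$$\Sigma_b=2I+\Theta^\sharp,\qquad\Sigma_w=2I-\Theta^\sharp.\tag{3}$$
A single example has law $\mathcal N(0,4I)$, whatever $\Theta$ is.

**Lemma 2.** *Under this prior, $\|\Theta-\Gamma\|_{L^2}\le2\delta\sigma p$. The output $U\in\mathbb R^{p\times p}$ of any deterministic learner satisfies*
$$\mathbb E\langle U,\Gamma\rangle\le\frac{\sigma p}{200}\,\|U\|_{L^2}.$$

For distributions $Q=(Q_c)$ with means $m_c$ and average mean $\bar m$, define
$$\Sigma(Q)=\frac1{K-1}\sum_c(m_c-\bar m)(m_c-\bar m)^\top,$$
and let $G(Q)$ be its lower-left $p\times p$ block.

**Lemma 3.** *There is a random family $Q$ of distributions on $\mathbb R^d$ with two properties.*

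*(a) Averaged over $Q$, an example $g$ satisfies $\mathbb Ee^{\|g\|^2/16}\le2^{d/2}$.*

*(b) Every deterministic learner whose output obeys $\|U\|_{\rm op}\le1$ satisfies*
$$\mathbb E\big[\|G(Q)\|_*-\langle U,G(Q)\rangle\big]\ge c\,d^{3/2}/\sqrt{\bar N}.$$

Consider the parameter set
$$\mathcal W_\omega=\{\omega(I+U^\sharp):\|U\|_{\rm op}\le1\},\qquad0<\omega\le(2d)^{-1/2}.$$
It consists of all positive semidefinite matrices with diagonal blocks $\omega I$. The metric on each half of the features is fixed, and the alignment between the halves is learned.

**Theorem 2.** *Let $\phi$ be $\lambda$-regular. There are $c_\phi>0$, depending only on $\phi$, and a value of $\omega$ with the following property. For $\mathcal W=\mathcal W_\omega$, every learner of the given type has, on some $P$, expected excess risk at least*
$$c_\phi\min\Big\{\frac1{\sqrt{\bar N}},\ \frac{d}{\lambda\bar N}\Big\}.$$
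*If $\lambda=0$, the second entry is omitted, and $\omega$ depends only on $\phi$ and $d$.*

### 4.3 Generalization bounds for SGD

We round each example to a fixed $1/n$-net of the unit ball. For a suitable universal $C_2$, half of the memory holds $b=\lfloor M/(C_2d\log n)\rfloor$ rounded examples with their labels and counters. By (2), we may assume $b\ge4\log n$. Set $H=\lceil2\log n\rceil+8$ and
$$m=\begin{cases}\min\{K,\lfloor n/4\rfloor,\lfloor b/2\rfloor\}&\text{(online)},\\ \min\{K,\lfloor n/4\rfloor,\lfloor\sqrt{qbK}\rfloor\}&\text{(label-aware)}.\end{cases}$$
Split the stream into rounds of $4m$ examples and discard the remainder. Each round proceeds as follows.

1. The first $2m$ examples are anchors. The $i$-th anchor with label $c$ receives the key $(c,i)$.
2. The other examples form $m$ consecutive couples. Each couple draws a uniform tag in $[H]$. Its key consists of the label of its first member and this tag.
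3. If the key belongs to an unused anchor, and the two members have different labels, the anchor and the couple form a triplet. The anchor is then marked as used.

An online learner stores all anchors of the current round. A label-aware learner computes the triplets in advance from the labels and tags. In each pass it processes the next $b$ triplets of every round, or all that remain, and stores only their anchors.

**Lemma 4.** *Outside an event of probability $2/n$, the processed triplets can be coupled to equal the first $T$ terms of an i.i.d. sequence of test triplets. Here $T\le n$ is independent of that sequence, and $\mathbb E[1/(1+T)]\le C\log^2n/N$.*

On the $j$-th rounded triplet, compute a subgradient $\nabla_j$ of the loss at $W_j$, and set
$$W_{j+1}=\mathrm{round}\Big(\mathrm{Proj}_{\mathcal W}\big(W_j-\nabla_j/\sqrt j\big)\Big).\tag{4}$$
The rounding is to an $n^{-2}$-net of $\mathcal W$, and $W_1$ is any point of the net. The output is uniform among $W_1,\dots,W_T$, and is maintained by reservoir sampling. If $T=0$, the output is $W_1$.

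**Theorem 3.** *For every $\phi$, $\mathcal W$ and $P$ as in Section 3.1, this algorithm uses at most $M$ bits and has expected excess risk at most $CN^{-1/2}\log n$.*

**Remark 2.** The bound has the same form as that of Chen et al. (2023), with $N$ in place of $n$. Table 1 gives a comparison.

| Reference | Loss | Data access | Memory | Models $K$ | Rate | Memory lower bound |
|---|---|---|---|---|---|---|
| Kar et al. (2013) | pairwise | online | $b$ examples | no | $\tilde O(b^{-1/2})$ | no |
| Yang et al. (2021) | pairwise | online | one example | no | $O(n^{-1/2})$ | no |
| Chen et al. (2023) | triplet | sorted pools | whole sample | no | $O(n^{-1/2}\log n)$ | no |
| This paper | triplet | online | $M$ bits | yes | $\tilde\Theta\big(n^{-1/2}(Kd/M)^{1/2}\big)$ | yes |
| This paper | triplet | label-aware | $M$ bits | yes | $\tilde\Theta\big(n^{-1/2}(Kd/(qM))^{1/4}\big)$ | yes |

*Table 1: Excess risk under memory constraints. The last two rows are for the hinge loss with $n\ge K$, $qM\le Kd$ and $N\ge d$.*

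### 4.4 Fast rates for Gaussian categories

In the Gaussian identity model, the Bayes rule assigns an example to the nearest category mean in the metric $\Sigma_w^{-1}$. Learning this metric is a multivariate form of the problem of Neyman and Scott (1948).

**Theorem 4.** *For learners of either type,*
$$\frac{c\,d^2}{NL+d}\ \le\ \inf_{\hat W}\ \sup_{I\preceq\Sigma_b,\Sigma_w\preceq3I}\mathbb E\|\hat W-\Sigma_w^{-1}\|^2\ \le\ \frac{C\,d^2\log^2n}{N+d}.$$

**Remark 3.** The target has only $d^2$ entries. Yet attaining the usual error $O(d^2/n)$ in one pass requires $\Omega(Kd)$ bits, even as $n\to\infty$ within the range (2). This is a constant number of bits for each coordinate of the nuisance means.

## 5 Applied to Triplet Metric Learning

Let $\mathcal E$ be the minimax expected excess risk, maximized over the admissible sets $\mathcal W$. The hinge loss $\phi(v)=(\zeta+v)_+$ of FaceNet, with margin $\zeta>0$, is 0-regular.

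**Corollary 1.** *For the hinge loss and $N\ge d$,*
$$\frac{c_\zeta}{\sqrt{NL}}\le\mathcal E\le\frac{C\log n}{\sqrt N}.$$

**Corollary 2.** *For the hinge loss and every $A>0$, there are $c',C'>0$, depending only on $A$ and $\zeta$, such that*
$$n\ge C'd\ \text{ and }\ \mathcal E\le An^{-1/2}\quad\Longrightarrow\quad qM\ge c'Kd.$$

Both corollaries also hold for smoothed hinges that are affine with nonzero slope near zero. These meet the convexity, Lipschitz and smoothness assumptions of Chen et al. (2023). Their own example, the logistic loss, is $1/8$-regular under either sign convention.

**Corollary 3.** *For the logistic loss, the bounds of Corollary 1 hold whenever $d\le N\le d^2/L$.*

## 6 Conclusion

Triplet learning removes the factor $K$ from the size of the model. When the data are read sequentially, the same factor returns in the memory, the number of passes or the sample size. We determined this tradeoff up to logarithmic factors and showed that SGD with a bank of anchors is optimal. The remaining cases are discussed in *Supplementary Material C*.

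## A. Notations

| Notation | Meaning |
|---|---|
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_{\rm op}$, $\Vert\cdot\Vert_*$ | Euclidean or Frobenius norm, operator norm, nuclear norm |
| $\Vert X\Vert_{L^2}$ | $(\mathbb E\Vert X\Vert^2)^{1/2}$ |
| $I(\cdot\,;\cdot)$ | mutual information in nats; an $M$-bit state has entropy at most $M$ |
| $c,C$ in bounds | positive universal constants that may change between lines |
| $\tilde O,\tilde\Theta$ | order up to logarithmic factors |
| $[n]$ | $\{1,\dots,n\}$ |

## B. Proofs of Main Results

Lemma 1 gives Theorem 1, from which Lemmas 2 and 3 and all lower bounds follow. Lemma 4 gives both upper bounds. Our priors do not depend on the learner, so in the lower bounds we fix its random seed.

### B.1 Proof of Theorem 1

**Proof of Lemma 1.** A distribution with mean $v$ has relative entropy at least $\|v\|^2/2$ with respect to the standard Gaussian. Applying this to the law of $X$ given $V$ proves (a).

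For (b), assume that $\mathcal I=I(X;V)+I(Y;V)$ is finite. View $X$ and $Y$ as vectors in $\mathbb R^{kp}$, and put
$$\hat X=\mathbb E[X|V],\qquad A_V=\mathrm{Cov}(X|V),\qquad B_V=\mathbb E[YY^\top|V].$$
Independence and then conditional independence give
$$kp=\mathbb E\langle X,Y\rangle^2=\mathbb E\langle\hat X,Y\rangle^2+\mathbb E\,\mathrm{tr}(A_VB_V).$$
Gaussians maximize entropy for given second moments, so
$$\mathbb E\log\det A_V\ge-2I(X;V),\qquad\mathbb E\log\det B_V\ge-2I(Y;V).$$
Applying $z\ge1+\log z$ to the eigenvalues of $A_VB_V$ yields $\mathbb E\,\mathrm{tr}(A_VB_V)\ge kp-2\mathcal I$. Hence $\mathbb E\langle\hat X,Y\rangle^2\le2\mathcal I$.

The hypotheses are unchanged if an orthogonal map $\mathcal T$ is applied to $Y$. The function $\mathcal T\mapsto\mathbb E\langle\hat X,\mathcal TY\rangle^2$ is convex, and every contraction is a convex combination of orthogonal maps. Thus this function is at most $2\|\mathcal T\|_{\rm op}^2\mathcal I$ for every linear $\mathcal T$.

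Take $\mathcal TY=DYO^\top$, with $O$ a Haar orthogonal $p\times p$ matrix. Then $\langle\hat X,\mathcal TY\rangle=\langle\hat X^\top DY,O\rangle$, whose mean square over $O$ is $\|\hat X^\top DY\|^2/p$. This proves (b). $\square$

**Proof of Theorem 1.**

*Step 1: a decomposition.* Let $B$ be a set of times. Suppose that category $c$ occurs at the times $B_c\subset B$, and that $k_c=|B_c|\ge1$. Define
$$X_c=\frac1{\sqrt{k_c}}\sum_{t\in B_c}\eta_t,\qquad Y_c=\frac1{\sqrt{k_c+1}}\Big(\alpha_c-\sum_{t\in B_c}\xi_t\Big).$$
Then
$$\sum_{t\in B_c}\eta_t(\alpha_c-\xi_t)^\top=\sum_{\substack{t,u\in B_c\\t\ne u}}\eta_t\xi_u^\top+\sqrt{k_c(k_c+1)}\,X_cY_c^\top.\tag{5}$$
Given $y$, the vectors $X_c$ and $Y_c$ are independent standard Gaussians. Also $\mathrm{Cov}(Y_c,a_t)=0$ for all $t\in B$. Therefore
$$(Y_c)_c\text{ is independent of }(a_t,\eta_t)_{t\in B},\text{ given }y.\tag{6}$$

We always have $J\le\mathbb E\|S\|^2=2p^2n$. Suppose that $Z$ is independent of $\alpha$, and take $B=[n]$. By (6), the last term of (5) has conditional mean zero given $(s,y,Z)$. The remaining terms are orthogonal in $L^2$, so $J\le p^2n^2/K$.

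These two bounds prove the theorem when $\kappa=1$ or $n\le\kappa K$. From now on, let $\kappa<1$ and $n>\kappa K$, so that $N=n\kappa$.

*Step 2: blocks and heavy categories.* Cut $[n]$ into consecutive blocks of length $\Delta$, the last possibly shorter. Call a category *light* in a block if it occurs there at most $r$ times, and *heavy* otherwise. Choose
$$(\Delta,r)=(LK,\,4L)\ \text{ (online)},\qquad(\Delta,r)=(\lceil\kappa K\rceil,\,1)\ \text{ (label-aware)}.$$
Applying (5) to each light category of each block gives
$$S=S_{\rm heavy}+S_{\rm pair}+S_{\rm res}.$$
The last two sums collect the first and second terms on the right of (5).

A given time belongs to a heavy category with probability at most $\mathbb P\{\mathrm{Bin}(\Delta-1,1/K)\ge r\}$. In the label-aware case this is at most $(\Delta-1)/K\le\kappa$. In the online case it is at most $e^{(e-1)L-4L}\le\kappa$. Hence
$$\mathbb E\|S_{\rm heavy}\|^2\le2p^2N.\tag{7}$$
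For each of the other two sums, Jensen's inequality allows us to condition on more than $(s,y,Z)$.

*Step 3: pairs within a block.* If $r=1$, then $S_{\rm pair}=0$, so consider an online learner. Let $\mathcal F=(y,Z,\alpha)$ and $\varepsilon_t=(\xi_t,\eta_t)$. Let $E_t=(E_t^\xi,E_t^\eta)$ be the sum of $\varepsilon_u$ over the times $u<t$ in the same block with $y_u=y_t$. Then
$$S_{\rm pair}=\sum_{t\text{ light}}\big(\eta_t(E_t^\xi)^\top+E_t^\eta\xi_t^\top\big).$$
Given $(\mathcal F,s_{t-1})$, the vector $E_t$ is independent of $(\varepsilon_t,\dots,\varepsilon_n)$, and the latter determine $s$. Thus replacing each $E_t$ by $\hat E_t=\mathbb E[E_t|\mathcal F,s_{t-1}]$ does not change $\mathbb E[S_{\rm pair}|\mathcal F,s]$. After this replacement the summands are martingale differences given $\mathcal F$. Therefore
$$\mathbb E\big\|\mathbb E[S_{\rm pair}|\mathcal F,s]\big\|^2\le p\sum_t\mathbb E\big[\mathbb I\{t\text{ light}\}\,\|\hat E_t\|^2\big].$$

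For $u<t$, put $\hat\varepsilon_{u,t}=\mathbb E[\varepsilon_u|\mathcal F,s_{t-1}]$. Because the learner is online, this is a function of $(y_1,\dots,y_{t-1},Z,\alpha,s_{t-1})$, and $y_t$ is independent of these variables. The Cauchy–Schwarz inequality and Lemma 1(a) give
$$\mathbb E\big[\mathbb I\{t\text{ light}\}\|\hat E_t\|^2\big]\le r\sum_{u<t}\mathbb E\big[\mathbb I\{y_u=y_t\}\|\hat\varepsilon_{u,t}\|^2\big]=\frac rK\sum_{u<t}\mathbb E\|\hat\varepsilon_{u,t}\|^2\le\frac{2rM}K.$$
Since $M=2p\kappa K$, we obtain
$$\mathbb E\big\|\mathbb E[S_{\rm pair}|\mathcal F,s]\big\|^2\le16p^2NL.\tag{8}$$

*Step 4: the residual.* Write $S_{\rm res}=\sum_jS_j$, where $S_j=(X^j)^\top D_jY^j$. The rows of $X^j$ and $Y^j$ are the vectors $X_c$ and $Y_c$ of the light categories occurring in block $j$. The diagonal matrix $D_j$ is determined by $y$, and $\|D_j\|_{\rm op}^2\le r(r+1)$.

Let $\Pi_j$ list the $2q$ states with which the learner enters and leaves block $j$. The collection $\Pi=(\Pi_j)_j$ determines $s$. Let $a^j,\eta^j$ be the inputs of block $j$, and put
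$$\mathcal G=(y,Z,\alpha,\xi),\qquad V_j=(Z,a^j,\Pi_j).$$

Fix $\mathcal G$. A consistent value of $\Pi$ occurs exactly when every block maps each of its recorded entry states to the corresponding exit state. This event is a product set in the independent variables $\eta^j$. Its $j$-th factor is determined by $(y,V_j)$. Two consequences follow.

- Given $(\mathcal G,\Pi)$, the variables $\eta^j$ are independent. For $\hat S_j=\mathbb E[S_j|\mathcal G,\Pi]$ and $i\ne j$, we thus have $\mathbb E\langle\hat S_i,\hat S_j\rangle=\mathbb E\langle S_i,S_j\rangle=0$.
- The law of $\eta^j$ given $(\mathcal G,\Pi)$ depends only on $(y,V_j)$. Hence $X^j$ and $Y^j$ are conditionally independent given $(y,V_j)$, and $\hat S_j=\mathbb E[X^j|y,V_j]^\top D_jY^j$.

Given $y$, the matrix $X^j$ is independent of $(Z,a^j)$, so $I(X^j;V_j|y)\le2qM$. By (6) and data processing,
$$I(Y^j;V_j|y)\le I(Y^j;Z|a^j,y)+2qM\le I(\alpha;Z)+2qM\le3qM.$$
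Apply Lemma 1(b) conditionally on $y$ and sum over the blocks:
$$\mathbb E\big\|\mathbb E[S_{\rm res}|\mathcal G,\Pi]\big\|^2\le10\,p\,r(r+1)\,qM\,\lceil n/\Delta\rceil.\tag{9}$$

There are three cases.

- For a label-aware learner, $qM=2p\kappa^2K$ and $n>\kappa K$. Thus (9) is at most $80p^2N$.
- For an online learner with $n\ge\Delta$, (9) is at most $800p^2NL$.
- For an online learner with $n<\Delta$, (9) is at most $400p^2K\kappa L^2\le1600p^2K$. There is only one block here. So if $Z$ is independent of $\alpha$, Step 1 gives $\mathbb E[S_{\rm res}|s,y,Z]=0$.

Combining these cases with (7) and (8) by the triangle inequality in $L^2$ proves both claims. $\square$

### B.2 Proof of Theorem 2

We use two standard facts. If $X$ has $k$ independent $\mathcal N(0,A)$ rows, then
$$\mathbb E\,\mathrm{tr}\big((X^\top X)^2\big)=k(k+1)\,\mathrm{tr}(A^2)+k(\mathrm{tr}A)^2.\tag{10}$$
For any random matrix, Hölder's inequality applied to the singular values gives
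$$\mathbb E\|X\|_*\ge\frac{(\mathbb E\|X\|^2)^{3/2}}{\big(\mathbb E\,\mathrm{tr}((X^\top X)^2)\big)^{1/2}}.\tag{11}$$

**Proof of Lemma 2.** The projection changes a singular value $z$ by $(z-1)_+\le z^2$. By (10) and $\sigma^2p\le\delta^2$,
$$\|\Theta-\Gamma\|_{L^2}^2\le3\sigma^4p^3\le4\delta^2\sigma^2p^2.$$

The second claim is an argument of van Trees type (Gill and Levit 1995). Fix $\Theta$ and represent the examples as
$$g_t=\nu_{y_t}+\nu'_t+(a_t,\ \beta_{y_t}+\eta_t).$$
Here $\nu_c\sim\mathcal N(0,I+\Theta^\sharp)$, $\nu_t'\sim\mathcal N(0,I-\Theta^\sharp)$ and $\beta_c\sim\mathcal N(0,I_p)$ are independent of each other and of $(\alpha,y,\xi,\eta)$. Theorem 1(a) applies with $Z=(\nu,\nu',\beta)$.

Write $g_t=(g_t^1,g_t^2)$. Given $y$, the only covariances that depend on $\Theta$ are
$$\mathrm{Cov}(g^2_{ti},g^1_{uj})=\Theta_{ij}\qquad(t\ne u,\ y_t=y_u).$$
The joint Gaussian density $f$ therefore satisfies
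$$\frac{\partial f}{\partial\Theta_{ij}}=\sum_{t\ne u,\ y_t=y_u}\frac{\partial^2f}{\partial g^2_{ti}\,\partial g^1_{uj}}=f\cdot\mathbb E\Big[\sum_{t\ne u,\ y_t=y_u}\eta_{ti}\xi_{uj}\,\Big|\,g,y\Big]=f\cdot\mathbb E[S_{ij}|g,y].$$
The second equality differentiates the convolution with the density of $(\xi,\eta)$. The third uses (5) and (6) with $B=[n]$.

Let $F(\Theta)=\mathbb E_\Theta U$ and $\hat S=\mathbb E_\Theta[S|s,y]$. The output takes finitely many values, so $F$ is smooth. Its derivative in a direction $A$ is $\mathbb E_\Theta[U\langle\hat S,A\rangle]$. The projection $\Gamma\mapsto\Theta$ is 1-Lipschitz. Hence, almost everywhere,
$$\mathrm{div}_\Gamma F(\Theta(\Gamma))\le\mathbb E_\Theta\big[\|U\|\,\|\hat S\|\big]\le p\sqrt{C_1\bar N}\,\big(\mathbb E_\Theta\|U\|^2\big)^{1/2}.$$
Gaussian integration by parts in $\Gamma$ now gives
$$\mathbb E\langle U,\Gamma\rangle\le\sigma^2p\sqrt{C_1\bar N}\,\|U\|_{L^2}=\frac{\sigma p}{200}\|U\|_{L^2}.\qquad\square$$

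**Proof of Lemma 3.** In both constructions below, an example is a mixture of centered Gaussians with covariance at most $4I$. This gives (a). Write $G=G(Q)$, and note that $\|U\|\le\sqrt p$.

*Case 1: $\bar N\le\delta^4K$.* Take $Q_c=\mathcal N(\mu_c,\Sigma_w)$ under the prior (3). Given $\Theta$, the sample covariance $G_{ij}$ has mean $\Theta_{ij}$ and variance $(4+\Theta_{ij}^2)/(K-1)\le10/K$. Since $K^{-1/2}\le\delta\sigma$, Lemma 2 gives $\|G-\Gamma\|_{L^2}\le6\delta\sigma p$.

By (10) and (11), $\mathbb E\|\Gamma\|_*\ge\sigma p^{3/2}/\sqrt3$. The map $G\mapsto\|G\|_*-\langle U,G\rangle$ is $2\sqrt p$-Lipschitz. Using Lemma 2 again,
$$\mathbb E\big[\|G\|_*-\langle U,G\rangle\big]\ge\sigma p^{3/2}\Big(\frac1{\sqrt3}-\frac1{200}-12\delta\Big)\ge\frac{\sigma p^{3/2}}2.$$

*Case 2: $\bar N>\delta^4K$.* Here the chance fluctuations of $G$ would be too large, so we shrink them. Put $k=K-1\ge p$ and $\tau=\delta\sqrt{k/(\bar N+K)}<1$. Let $\alpha$ and $\beta^0$ be independent $K\times p$ standard Gaussian matrices. Let $\bar\alpha$ be the average row of $\alpha$, and let $\tilde\alpha$ have rows $\alpha_c-\bar\alpha$. With $\Lambda$ the orthogonal projector onto the column span of $\tilde\alpha$, set
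$$\beta=(I-\Lambda+\tau\Lambda)\beta^0.$$
The example at time $t$ is $(a_t,0)$ or $(0,\beta_{y_t}+\eta_t)$, according to a fair coin. Category $c$ has mean $(\alpha_c,\beta_c)/2$, so
$$G=\frac{\beta^\top\tilde\alpha}{4k}=\frac{\tau}{4k}X,\qquad X=(\beta^0)^\top\tilde\alpha.$$

The matrix $\tilde\alpha^\top\tilde\alpha$ is standard Wishart with $k$ degrees of freedom. Hence $\mathbb E\|X\|^2=p^2k$, and two applications of (10) give
$$\mathbb E\,\mathrm{tr}\big((X^\top X)^2\big)\le3p^2\,\mathbb E\,\mathrm{tr}\big((\tilde\alpha^\top\tilde\alpha)^2\big)\le9p^3k^2.$$
By (11),
$$\mathbb E\|G\|_*\ge\frac{\tau p^{3/2}}{12\sqrt k}.\tag{12}$$

Let $Z$ consist of $\beta$ and the coins. Comparing the law of $\beta$ given $\alpha$ with the standard Gaussian gives
$$I(\alpha;Z)\le\frac{p^2}2\big(\tau^2-1-\log\tau^2\big)\le p^2\log(1/\tau)\le M.$$
The last step uses $\tau^{-2}\le(3n+2)/\delta^2$ and (2). Thus Theorem 1(b) applies.

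Given $\alpha$, each column of $\beta$ has covariance $I-\Lambda+\tau^2\Lambda$, which maps $\tilde\alpha$ to $\tau^2\tilde\alpha$. Also
$$\frac{\partial}{\partial\beta_{ci}}\mathbb E[U|\alpha,\beta]=\mathbb E\Big[U\sum_{t:\,y_t=c}\eta_{ti}\,\Big|\,\alpha,\beta\Big],$$
where the times at which $\eta_t$ is unused contribute zero. Gaussian integration by parts in $\beta$ therefore gives
$$\mathbb E\langle U,G\rangle=\frac{\tau^2}{4k}\,\mathbb E\Big\langle U,\sum_t\eta_t(\alpha_{y_t}-\bar\alpha)^\top\Big\rangle=\frac{\tau^2}{4k}\,\mathbb E\Big\langle U,\ S-\sum_t\eta_t\bar\alpha^\top\Big\rangle.$$
The last equality holds because one of $\xi_t,\eta_t$ is unused at each time, so that $\mathbb E\langle U,\eta_t\xi_t^\top\rangle=0$.

Since $\kappa\ge1/K$, we have $\mathbb E\|\sum_t\eta_t\bar\alpha^\top\|^2=p^2n/K\le p^2(\bar N+K)$. Theorem 1(b) now yields
$$\mathbb E\langle U,G\rangle\le\frac{\tau^2}{4k}\,p^{3/2}(\sqrt{C_1}+1)\sqrt{\bar N+K}\le\frac{\tau p^{3/2}}{400\sqrt k}.$$
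Subtracting this from (12) leaves at least $\delta p^{3/2}/(24\sqrt{\bar N+K})$. Since $K<\bar N/\delta^4$, this proves (b). $\square$

**Proof of Theorem 2.** For any family $P$ with finite second moments, expanding the products gives
$$\Sigma(P)=\mathbb E\big[x(x^+-x^-)^\top\big],\qquad\mathbb E\big[h_W(x,x^+)-h_W(x,x^-)\big]=-2\langle W,\Sigma(P)\rangle.\tag{13}$$

Draw $Q$ from Lemma 3 and put $\rho^2=C_3d$. Map an example $g$ to $x=(g/\rho)\,\mathbb I\{\|g\|\le\rho\}$. Let $P$ be the resulting family on the unit ball. A learner for $P$ is also a learner for $Q$, with the same memory.

Lemma 3(a) implies $\mathbb E\|g\|^2\le8d$ and
$$\mathbb E\big[\|g\|^2\,\mathbb I\{\|g\|>\rho\}\big]\le32\cdot2^{d/2}e^{-\rho^2/32}.$$
By the first identity in (13) and the Cauchy–Schwarz inequality,
$$\mathbb E\|\rho^2G(P)-G(Q)\|_*\le4\,\|g\|_{L^2}\,\big\|g\,\mathbb I\{\|g\|>\rho\}\big\|_{L^2}.$$
We have $\bar N\le3n\le3e^d$. For a large universal $C_3$, the right side is therefore at most a quarter of the bound in Lemma 3(b). Consequently, every learner with $\|U\|_{\rm op}\le1$ satisfies
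$$\mathbb E\big[\|G(P)\|_*-\langle U,G(P)\rangle\big]\ge c\sqrt{d/\bar N}.\tag{14}$$

Let $\omega\le\min\{(2d)^{-1/2},v_0/8\}$. For $W=\omega(I+U^\sharp)\in\mathcal W_\omega$, the argument of $\phi$ has absolute value at most $8\omega$. Definition 3 and (13) give
$$\big|R(W)-R_0+4\omega\phi'(0)\langle U,G(P)\rangle\big|\le64\lambda\omega^2,$$
where $R_0$ does not depend on $U$. The maximum of $\pm\langle U,G(P)\rangle$ over $\|U\|_{\rm op}\le1$ is $\|G(P)\|_*$. Apply (14) to the learner's matrix $U$ multiplied by the sign of $\phi'(0)$. The excess risk, averaged over $P$, is then at least
$$4c\,|\phi'(0)|\,\omega\sqrt{d/\bar N}-128\lambda\omega^2.$$
Choose $\omega$ to be a small multiple, depending only on $\phi$, of $\min\{d^{-1/2},\lambda^{-1}\sqrt{d/\bar N}\}$. This gives the stated bound on average over $P$, and hence for some $P$. $\square$

### B.3 Proof of Theorem 3

**Proof of Lemma 4.** Consider the following ideal process. Each couple independently selects at most one anchor of its round, choosing each with probability $(1-1/K)/(HK)$. If the selected anchor is unused, it is completed by a fresh example from its category and a fresh example from a uniformly chosen different category.

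The selections are independent of the anchors, which are i.i.d. Given the selections, the resulting $T$ triplets are therefore i.i.d. test triplets, in any order determined by the selections.

Given anchors among which no label occurs more than $H$ times in a round, the actual triplets have the same law as the ideal ones. Since $2m\le2K$, a union bound over anchors shows that this condition fails with probability at most $ne^{2(e-1)-H}\le1/n$.

A label-aware learner processes all triplets unless some round has more than $qb$ of them. The number of selections in a round is binomial with mean at most $2m^2/(HK)\le qb/4$. It exceeds $qb$ with probability at most $e^{-qb/2}\le n^{-2}$. A union bound over rounds completes the coupling.

At least $m$ anchors of a round are unused at every step, and there are $n'\ge n/8$ couples in total. Thus $T$ stochastically dominates $\mathrm{Bin}(n',m/(2HK))$. It follows that
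$$\mathbb E\frac1{1+T}\le\frac{2HK}{n'm}\le\frac{16HK}{nm}.$$
For both choices of $m$, we have $nm/K\ge cN/\log n$. $\square$

**Proof of Theorem 3.** The net of $\mathcal W$ can be chosen with at most $(3n^2)^{d^2}$ points. By (2), half of the memory therefore holds the iterate, the reservoir, a counter and one pending positive example.

Rounding the examples changes every loss by at most $16/n$. The subgradients have norm at most 8, and $\mathcal W$ has diameter at most 2. For any $W\in\mathcal W$, the update (4) satisfies
$$\|W_{j+1}-W\|^2\le\|W_j-W\|^2-\frac2{\sqrt j}\langle\nabla_j,W_j-W\rangle+\frac{64}j+\frac5{n^2}.$$
Multiplying by $\sqrt j/2$ and summing, as in Zinkevich (2003), gives
$$\sum_{j\le T}\langle\nabla_j,W_j-W\rangle\le69\sqrt T.$$

In the ideal process, given $T$, the $j$-th triplet is independent of $W_j$. By convexity, the output has expected excess risk at most $69/\sqrt T+32/n$ when $T\ge1$. The excess risk never exceeds 16, which covers $T=0$ and failure of the coupling. Lemma 4 and Jensen's inequality give the bound
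$$C\,\mathbb E(1+T)^{-1/2}+C/n\le CN^{-1/2}\log n.\qquad\square$$

### B.4 Proof of Theorem 4

Inversion is bi-Lipschitz on $\{I\preceq\Sigma\preceq3I\}$. This set and its image are convex, and projecting an estimate onto them does not increase its error. It therefore suffices to study estimation of $\Sigma_w$.

For the lower bound, use the prior (3). Let $U$ be the negative of the lower-left block of the estimate, so that $U$ estimates $\Theta$. By Lemma 2,
$$\|U-\Gamma\|_{L^2}^2\ge\|U\|_{L^2}^2-\frac{\sigma p}{100}\|U\|_{L^2}+\sigma^2p^2\ge(1-200^{-2})\,\sigma^2p^2.$$
Since $\|\Theta-\Gamma\|_{L^2}\le2\delta\sigma p$, we obtain $\|U-\Theta\|_{L^2}^2\ge\sigma^2p^2/4=c\,d^2/\bar N$.

For the upper bound, collect triplets as in Section 4.3. Given the labels and tags, the differences $x-x^+$ are independent $\mathcal N(0,2\Sigma_w)$ vectors. The average of $T\ge1$ matrices $(x-x^+)(x-x^+)^\top/2$ thus has mean squared error at most $Cd^2/T$. Project this average onto $\{I\preceq\Sigma\preceq3I\}$, and output $I$ if $T=0$. The squared error is then always at most $4d$.

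It remains to account for precision. Since $d\ge\log n$, all examples have norm at most $C\sqrt d$ with probability at least $1-1/n$. Round them to a $1/n$-net of that ball, and round each summand entrywise to a multiple of $1/n$. This uses $O(d\log n)$ bits per anchor and $O(d^2\log n)$ bits for the sum. It adds $O(d^2/n)$ to the mean squared error. Lemma 4 now gives the bound $C\min\{d,\ d^2\log^2n/N\}$, which implies the claim. $\square$

### B.5 Proofs of Corollaries 1–3

If $N\ge d$, then $\bar N\le2NL$. Theorems 2 and 3 with $\lambda=0$ give Corollary 1. If also $NL\le d^2$, then $d/\bar N\ge(2\bar N)^{-1/2}$, which gives Corollary 3.

For Corollary 2, Theorem 2 and $\mathcal E\le An^{-1/2}$ imply $n\kappa L+d\ge(c_\phi/A)^2n$. For large $C'$, this gives $\kappa L\ge(c_\phi/A)^2/2$. Since $\kappa L\le2\sqrt\kappa$, the quantity $\kappa$ is bounded below by a constant depending only on $A$ and $\zeta$. Hence $qM\ge c'Kd$. $\square$

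## C. Discussion

**Range of the lower bound.** Theorem 2 is proved for the explicit set $\mathcal W_\omega$. Other parameter sets may allow faster rates. Our excess risk bounds do not match when $N\ll d$, or for the logistic loss when $N\gg d^2$. Theorem 4 has neither restriction. Logarithmic gaps remain in the tradeoffs, although the necessary condition in Corollary 2 has no logarithmic loss.

**Other forms of access.** A learner that can request examples by category obtains independent triplets directly, and then (4) needs only $O(d^2\log n)$ bits. Our results measure what such an index is worth. They cover repeated passes in a fixed order. Passes with a fresh shuffle in each epoch remain open.

**Imbalanced categories.** The lower bounds already hold for equally likely categories, so they apply to any larger class of problems. The upper bounds use this balance. The optimal tradeoff for unknown long-tailed category frequencies is not determined here.
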